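# On which feasible sets can the step size ratio of modified subgradient extragradient methods be enlarged?

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Qin and Cho proved that their inertial viscosity subgradient extragradient methods converge when the ratio $\beta$ of the two step sizes is below $2/(1+\eta)$, where $\eta\in(0,1)$ is the tolerance of the step size rule. We ask on which feasible sets this range can be enlarged. Consider the self-adaptive rule in a Euclidean space of dimension at least two. We prove that some larger ratio works for all monotone Lipschitz operators if and only if the feasible set is the whole space, a half-space or a hyperplane. On every other closed convex set, every $\beta>2/(1+\eta)$ fails for some affine strongly monotone operator, with a suitable starting point and all sufficiently small parameter sequences. This failure also occurs with the Armijo rule. Unless the set is a slab, the operator is the gradient of a strongly convex quadratic. Without constraints, the threshold is $2-\eta$ for monotone Lipschitz operators and $\min\{8,2/\eta\}$ for finite-dimensional convex quadratics.

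**Keywords** Variational inequality · Subgradient extragradient method · Adaptive step size · Sharp parameter range · Counterexample

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

This paper concerns the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C,\tag{VIP}$$

where $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$ and $M:\mathcal H\to\mathcal H$. We write $\mathrm{VI}(C,M)$ for its solution set.

The extragradient method of Korpelevich [1] projects onto $C$ twice per iteration. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Dong, Jiang and Gibali [3] then gave the second step its own step size. Tan, Qin and Cho [4] take the two step sizes to be $\lambda_n$ and $\beta\lambda_n$, and add inertia and a viscosity step [5]. They select $\lambda_n$ by a self-adaptive rule derived from [6] or by an Armijo rule from [7]. For pseudomonotone operators they prove strong convergence when $0<\beta<2/(1+\eta)$.

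Their experiments suggest that more is true. They run $\beta=1.5$ successfully with $\eta=0.4$ on a ball and with $\eta=0.5$ on a box [4, Examples 4.2 and 4.4]. Both choices lie outside the proved range. One may therefore hope for a larger range when the feasible set is simple and the operator is better than pseudomonotone.

Sharp parameter bounds are known for related methods. Examples include the two-step-size extragradient method under a weak Minty condition [8], the golden ratio algorithm [9] and reflected splittings [10]. Sharpness there means that one bad problem exists. We prescribe the feasible set in advance and prove the following.

- Suppose that $\mathcal H$ is finite-dimensional or $C$ is bounded, and that the half-spaces containing $C$ include two with linearly independent normals. Then every $\beta>2/(1+\eta)$ fails for the minimization of some strongly convex quadratic over $C$. On a slab in dimension at least two, it fails for an affine strongly monotone operator (Theorem 3.1). The precise meaning of failure is given in Definition 3.1.
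- On half-spaces and hyperplanes, the self-adaptive method converges for all monotone Lipschitz operators in a strictly larger range that depends only on $\eta$ (Theorem 3.2).
- On the whole space, the thresholds are $2-\eta$ for monotone Lipschitz operators and $\min\{8,2/\eta\}$ for finite-dimensional convex quadratics (Theorem 3.3).

For the self-adaptive rule, these results classify all feasible sets in finite dimension at least two (Corollary 3.1). We know of no earlier classification of this kind.

Section 2 collects the tools and Section 3 proves the theorems. Section 4 gives planar quadratic programs on which an open set of starting points fails. Section 5 concludes.

## 2 Preliminaries

The metric projection $y=P_Cx$ is characterized by $y\in C$ and $\langle x-y,x'-y\rangle\le0$ for all $x'\in C$. For $T=\{x:\langle\nu,x-y\rangle\le0\}$ with $\nu\neq0$,

$$P_Tx=x-\frac{\max\{\langle\nu,x-y\rangle,0\}}{\|\nu\|^2}\,\nu.\tag{2.1}$$

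A *slab* is a set $\{x:t_1\le\langle c,x\rangle\le t_2\}$ with $c\ne0$ and real $t_1<t_2$. Put

$$\sigma_C(v)=\sup_{x\in C}\langle v,x\rangle,\qquad E(C)=\operatorname{span}\{v:\sigma_C(v)<\infty\}.$$

The set $C$ is an intersection of half-spaces with normals in $E(C)$. Hence $\dim E(C)\le1$ exactly when $C$ is the whole space, a half-space, a hyperplane or a slab. If $C$ is bounded, then $E(C)=\mathcal H$.

**Lemma 2.1** *Suppose that $\mathcal H$ is finite-dimensional or $C$ is bounded. Let $0\in C$ and $E=E(C)\neq\{0\}$. Then $P_Cv\in E$ and $P_C(v+h)=P_Cv+h$ for $v\in E$, $h\in E^\perp$. Moreover, there are a unit vector $c\in E$ and $\gamma>0$ such that $P_C$ is bounded on the cone $\{tv:t>0,\ v\in E,\ \|v-c\|\le\gamma\}$.*

*Proof* The first assertion follows from $C=(C\cap E)+E^\perp$.

The function $\sigma_C$ is bounded above, by $\Gamma$ say, on some ball of $E$ with radius $2\gamma$ and unit centre $c$. This is clear for bounded $C$. In finite dimension it holds because $\sigma_C$ is continuous on the relative interior of its domain, which is a cone.

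Let $y=P_C(tv)\ne0$ with $t,v$ as in the statement. Since $0\in C$, we have $\langle v,y\rangle\ge0$. Thus $\gamma\|y\|\le\langle v+\gamma y/\|y\|,y\rangle\le\Gamma$. ∎

**Lemma 2.2** ([11]) *Let $W_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $W_{n+1}\le(1-\alpha_n)W_n+\alpha_nq_n$. Suppose that $\limsup_k q_{n_k}\le0$ along every subsequence with $\liminf_k(W_{n_k+1}-W_{n_k})\ge0$. Then $W_n\to0$.*

## 3 Main results

### 3.1 The methods and their basic estimates

We use the following conditions.

- **(C1)** $C$ is closed and convex, and $\mathrm{VI}(C,M)\ne\emptyset$.
- **(C2)** $M$ is monotone and $L$-Lipschitz continuous on $\mathcal H$.
- **(C3)** $f:\mathcal H\to\mathcal H$ is a contraction with constant $\rho\in[0,1)$.
- **(C4)** $\varphi_n\in(0,1)$, $\epsilon_n>0$ and $\xi_n\ge0$ satisfy $\varphi_n\to0$, $\sum\varphi_n=\infty$, $\epsilon_n/\varphi_n\to0$ and $\sum\xi_n<\infty$.

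Let $x^\dagger$ be the fixed point of $P_{\mathrm{VI}(C,M)}\circ f$. Fix $\beta>0$ and $\eta\in(0,1)$. A *step of size $\lambda$ from $u$* consists of

$$\begin{aligned}y&=P_C(u-\lambda Mu),&\nu&=u-\lambda Mu-y,\\ T&=\{x:\langle\nu,x-y\rangle\le0\},& z&=P_T(u-\beta\lambda My).\end{aligned}\tag{3.1}$$

We write

$$e=u-y,\qquad d=z-y,\qquad b=-\langle\nu,d\rangle\ge0.$$

The step size test is

$$\lambda\langle Mu-My,d\rangle\le\tfrac\eta2\big(\|e\|^2+\|d\|^2\big).\tag{3.2}$$

**Algorithm 3.1** ([4, Algorithms 3.1 and 3.2])

**Initialization:** Choose $\theta,\delta>0$, $\ell\in(0,1)$ and $x_0,x_1\in\mathcal H$.

**Step 1.** Set $u_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\epsilon_n/0=\infty$.

**Step 2.** Obtain $y_n,z_n$ by a step of size $\lambda_n$ from $u_n$, using one of two rules.

- *Rule (S).* Set $\lambda_1=\delta$ and
$$\lambda_{n+1}=\min\Big\{\frac{\eta(\|e_n\|^2+\|d_n\|^2)}{2\langle Mu_n-My_n,d_n\rangle},\ \lambda_n+\xi_n\Big\}.$$
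The quotient is omitted if its denominator is not positive.
- *Rule (A).* Let $\lambda_n$ be the first of $\delta,\delta\ell,\delta\ell^2,\dots$ whose step satisfies (3.2).

**Step 3.** Set $x_{n+1}=\varphi_nf(x_n)+(1-\varphi_n)z_n$.

We omit the stopping test "$u_n=y_n$ or $My_n=0$" of [4]. Our counterexamples never trigger it.

The test (3.2) holds whenever $\lambda\le\eta/L$, and the quotient in Rule (S) is at least $\eta/L$. So both rules give

$$\min\{\delta,\ell\eta/L\}\le\lambda_n\le\Lambda:=\delta+\textstyle\sum\xi_n.$$

Under Rule (S), $\lambda_n$ converges, since $\lambda_{n+1}\le\lambda_n+\xi_n$. Under either rule, step $n$ satisfies (3.2) with some $\eta_n\to\eta$ in place of $\eta$. One takes $\eta_n=\eta\lambda_n/\lambda_{n+1}$ for (S) and $\eta_n=\eta$ for (A).

**Lemma 3.1** *Assume (C1) and (C2). For each step there is $s\ge0$ with $sb=0$ and $e-d=\beta\lambda My+s\nu$. Moreover,*

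$$\beta\lambda\langle Mu-My,d\rangle=\|d\|^2+(\beta-1)\langle e,d\rangle+\beta b,\tag{3.3}$$

$$\|z-p\|^2\le\|u-p\|^2+\|d\|^2-\|e\|^2\quad\text{for all }p\in\mathrm{VI}(C,M).\tag{3.4}$$

*Proof* The number $s$ comes from (2.1), with $s=0$ if $\nu=0$. Since $\lambda Mu=e-\nu$,

$$\beta\lambda(Mu-My)=d+(\beta-1)e+(s-\beta)\nu.\tag{3.5}$$

The inner product with $d$ gives (3.3). Next,

$$\|z-p\|^2-\|u-p\|^2=\|d\|^2-\|e\|^2-2\langle\beta\lambda My+s\nu,y-p\rangle.$$

Both $\langle My,y-p\rangle$ and $\langle\nu,y-p\rangle$ are nonnegative, which gives (3.4). ∎

**Remark 3.1** Suppose that $b=0$ and $d=-e\ne0$, so that the step reflects $u$ through $y$. By (3.3), the test (3.2) is then strict exactly when $\beta>2/(1+\eta)$. The question is which sets allow a monotone operator to produce nearly such reflections repeatedly.

### 3.2 Sets on which the range cannot be enlarged

**Definition 3.1** Fix $\beta,\eta,\delta$. Algorithm 3.1 *fails* for $(C,M)$ if every contraction $f$ admits an $\varepsilon>0$ with the following property. For either rule, all $\theta,\ell$, and all sequences satisfying (C4) and

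$$\sup\varphi_n\le\varepsilon,\qquad\sup\epsilon_n\le\varepsilon,\qquad\textstyle\sum\xi_n\le\varepsilon,\tag{3.6}$$

some starting point $x_0=x_1$ gives a sequence $\{x_n\}$ that does not converge.

Any sequences obeying (C4) obey (3.6) once finitely many terms are deleted. In constructing examples we may take $\delta=1$, since we can afterwards divide $M$ by $\delta$. We may also translate and dilate $C$.

The next lemma turns a saddle cycle of (3.1) into a failure of the whole algorithm. Its nested interval argument is the standard one for covering relations with one unstable direction (see [12]).

**Lemma 3.2** *Let $\delta=1$ and let $M$ be Lipschitz continuous. Let $Y$ be a Banach space and $\Phi_0,\Phi_1:\mathbb R\times Y\to\mathcal H$ affine homeomorphisms such that the sets*

$$Q_i=\Phi_i\{(t,\zeta):|t|\le1,\ \|\zeta\|\le1\}$$

*are disjoint. Suppose there are $\alpha\in\mathbb R$ and $\gamma>0$ such that the step of size $1$ from each $u=\Phi_i(t,\zeta)\in Q_i$ has these properties:*

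*(a) $\|\nu\|,\|e\|,\|My\|\ge\gamma$, and the right side of (3.2) exceeds the left by at least $\gamma$;*

*(b) $(t',\zeta')=\Phi_{1-i}^{-1}z$ satisfies $\|\zeta'\|\le1-\gamma$ and $|t'-\alpha t|\le|\alpha|-1-\gamma$.*

*Then Algorithm 3.1 fails for $(C,M)$.*

*Proof* The sets $Q_i$ are bounded. By (2.1) and the lower bound on $\|\nu\|$, the vectors $y,\nu,z$ are Lipschitz functions of $(\lambda,u)\in[1,1+\varepsilon]\times Q_i$ for small $\varepsilon$. Thus (a) persists there with $\gamma/2$. For small $\varepsilon$, the quotient in Rule (S), when present, is then at least $\lambda+\varepsilon$.

Consequently, as long as the points $u_n$ remain in $Q_0\cup Q_1$, Rule (A) gives $\lambda_n=1$ and Rule (S) gives $\lambda_n=1+\sum_{j<n}\xi_j$. The inertial term is the projection of $\theta(x_n-x_{n-1})$ onto the ball of radius $\epsilon_n$. So the iterates depend continuously on the starting point, and $u_{n+1}$ is within $O(\varepsilon)$ of the result of a step of size $1$ from $u_n$, uniformly in $n$. Choose $\varepsilon$ so that this error is less than $\gamma$ in each coordinate of each chart.

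Start from $x_0=x_1=\Phi_1(\tau,0)$ with $\tau\in I_1=[-1,1]$. Suppose that $I_n$ is a compact interval on which $u_j\in Q_{j\bmod2}$ for all $j\le n$, and that the $t$-coordinate of $u_n$ equals $-1$ at one endpoint and $1$ at the other.

By (b), the $\zeta$-coordinate of $u_{n+1}$ has norm at most $1$ on $I_n$. Its $t$-coordinate is below $-1$ at one endpoint and above $1$ at the other. Continuity therefore gives a compact interval $I_{n+1}\subset I_n$ with the same properties for $n+1$.

For $\tau\in\bigcap I_n$, the points $u_n$ alternate between two disjoint closed sets. Since $u_n-x_n\to0$, the sequence $\{x_n\}$ does not converge. ∎

**Theorem 3.1** *Let $\eta\in(0,1)$, $\delta>0$ and $\beta>2/(1+\eta)$.*

*(i) Suppose that $\mathcal H$ is finite-dimensional or $C$ is bounded, and that $\dim E(C)\ge2$. Then Algorithm 3.1 fails for $(C,M)$ for some $M$ that is the gradient of a strongly convex quadratic.*

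*(ii) If $C$ is a slab and $\dim\mathcal H\ge2$, it fails for some affine strongly monotone $M$.*

*Proof* Note that $\beta>1$. We take $\delta=1$.

**(i) The operator.** Assume $0\in C$ and take $c$ from Lemma 2.1. Choose a unit vector $a\in E=E(C)$ orthogonal to $c$, and decompose orthogonally

$$\mathcal H=\mathbb Ra\oplus\mathbb Rc\oplus E'\oplus E^\perp.$$

For large $N$ and $R$, define $Mu=Su-RNc$, where $S$ multiplies the four summands by

$$1-\frac1\beta,\qquad\frac{\beta N^2}4,\qquad1-\frac1{2\beta},\qquad\frac1\beta,$$

respectively. These numbers are positive, so $M$ is the gradient of a strongly convex quadratic. Introduce coordinates $(x,w,v,h)\in\mathbb R^2\times E'\times E^\perp$ by

$$u=R\Big(xa+\frac{4w}{\beta N}c+v+h\Big).$$

All estimates below are uniform for $|x|\le2$, $\frac14\le w\le\frac34$ and $\|v\|,\|h\|\le1$.

**The limit of one step.** The component of $u-Mu$ in $E$ is $R\bar\nu$, where

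$$\bar\nu=\frac x\beta a+\Big(N(1-w)+\frac{4w}{\beta N}\Big)c+\frac v{2\beta}.$$

For large $N$ it lies in the cone of Lemma 2.1. Hence $y=y_E+R(1-1/\beta)h$, with $y_E\in E$ bounded independently of $R$. Furthermore $\nu=R\bar\nu-y_E$, and

$$u-\beta My=R\Big(xa+\Big(\beta N+\frac{4w}{\beta N}\Big)c+v+\frac h\beta\Big)-\beta Sy_E.$$

Divide by $R$ and let $R\to\infty$ with $N$ fixed. The terms containing $y_E$ disappear, and the multiplier in (2.1) tends to

$$s=\frac{\beta N^2(1-w)+O(1)}{N^2(1-w)^2+O(1)}=\frac\beta{1-w}+O(N^{-2})>0.$$

In particular $b=0$ for large $R$. The limiting coordinates of $z$ satisfy $x'=x-sx/\beta$, $v'=v-sv/(2\beta)$ and $h'=h/\beta$. The equation $\langle\nu,d\rangle=0$ determines $w'$:

$$xx'+4\big(1-w+O(N^{-2})\big)w'+\tfrac12\langle v,v'\rangle=0.$$

Letting $N\to\infty$, we obtain the map $G:(x,w,v,h)\mapsto(x',w',v',h')$ given by

$$x'=-\frac{xw}{1-w},\qquad v'=\frac{1-2w}{2(1-w)}v,\qquad w'=\frac{x^2w}{4(1-w)^2}-\frac{\langle v,v'\rangle}{8(1-w)},\qquad h'=\frac h\beta.$$

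**The saddle cycle.** Let $J$ change the sign of $x$. Then $G$ commutes with $J$, and $JG$ fixes $P=(1,\frac12,0,0)$. The derivative of $JG$ at $P$ is

$$\begin{pmatrix}1&4\\1&3\end{pmatrix}\oplus0\oplus\frac1\beta I.$$

The matrix has eigenvalues $\alpha=2+\sqrt5$ and $2-\sqrt5$. Use an eigenvector for $\alpha$ as the $t$-axis. Let $Y$ be the product of the other eigenline, $E'$ and $E^\perp$, with the maximum norm. On $Y$ the derivative has norm at most $\max\{\sqrt5-2,1/\beta\}<1$.

By differentiability, $G$ satisfies (b) of Lemma 3.2 on any sufficiently small box around $P$ and its image under $J$. Here $\Phi_0$ rescales the box to unit size, and $\Phi_1$ is its mirror image.

In the same limit,

$$e/R\to xa+v+h/\beta,\qquad d/R\to x'a+v'+(2/\beta-1)h.$$

At $P$ and $JP$ these are opposite unit vectors. By (3.3) and Remark 3.1, the test (3.2), divided by $R^2$, holds in the limit with a positive margin on small boxes.

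Fix such boxes. Then fix $N$ large, and finally fix $R$ large. By uniform convergence, the actual step satisfies (b) and (3.2) with positive margins. Also $\|e\|$ is of order $R$, while $\|\nu\|$ and $\|My\|$ are of order $RN$. Lemma 3.2 applies.

**(ii)** Write $\mathcal H=\mathbb R^2\oplus\mathcal H'$ with coordinates $(x,w,h)$, and normalize the slab to $C=\{|w|\le1\}$. For large $X$ put

$$m=\frac{2X/\beta+X-1}{X+1},\qquad k=\frac{2X}\beta-m,\qquad M(x,w,h)=(mx+kw,\ -kx+w,\ h/\beta).$$

Then $(1-m)X+k=1$. As $X\to\infty$, we have $m\to1+2/\beta$ and $k\to\infty$. In particular $M$ is strongly monotone.

At $u^*=(X,-1,0)$, the second coordinate of $u^*-Mu^*$ is $kX>1$, so $y=(1,1,0)$. The second coordinate of $u^*-\beta My$ is $-1+\beta(k-1)>1$. Hence, near $u^*$,

$$y=\big((1-m)x-kw,\ 1,\ (1-1/\beta)h\big),\qquad z=\big(x-\beta(my^{(1)}+k),\ 1,\ h/\beta\big),$$

where $y^{(1)}$ is the first coordinate of $y$.

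The map $u\mapsto-z$ is therefore affine near $u^*$ and fixes $u^*$. Its linear part has eigenvalues $\alpha=\beta m(1-m)-1<-1$ and $0$ on $\mathbb R^2$, and equals $-I/\beta$ on $\mathcal H'$. Since the step is odd in $u$, condition (b) holds on small boxes around $\pm u^*$ in eigencoordinates.

At $u^*$ we have $\nu\ne0$, $My\ne0$, $b=0$, $e=(X-1,-2,0)$ and $d=(-X-1,0,0)$. By (3.3) and Remark 3.1, the test is strict for large $X$. Thus (a) holds on small boxes, and Lemma 3.2 applies. ∎

### 3.3 Half-spaces and hyperplanes

We first adapt the viscosity argument of [4, Theorem 3.1] to an estimate with memory. Put

$$\pi_n=\epsilon_n^2+\|x_{n+1}-z_n\|^2.$$

**Lemma 3.3** *Assume (C1)–(C4), use either rule, and let $p=x^\dagger$. Suppose there are $c,K>0$ and $G_n\ge0$ such that, for all large $n$, $\|d_n\|\le2\|e_n\|$ and*

$$\|z_n-p\|^2+G_{n+1}\le\|u_n-p\|^2+\tfrac12G_n-c\|e_n\|^2+K\pi_n.\tag{3.7}$$

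*Then $x_n\to x^\dagger$ in norm. In particular, this holds if $\|d_n\|\le\varrho\|e_n\|$ for all large $n$, with a constant $\varrho<1$.*

*Proof* Let $a_n=\|x_n-p\|^2$. Since $M$ is Lipschitz, $\lambda_n\le\Lambda$ and $p\in C\subset T_n$, both $\|z_n-p\|$ and $\|x_{n+1}-p\|$ are $O(1+\sqrt{a_n})$. Therefore

$$\|u_n-p\|^2+K\pi_n\le a_n+o(\varphi_n)(1+a_n).$$

By convexity of the squared norm and the inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$,

$$a_{n+1}\le\rho\varphi_na_n+(1-\varphi_n)\|z_n-p\|^2+2\varphi_n\langle f(p)-p,x_{n+1}-p\rangle.$$

Set $W_n=a_n+\frac34G_n$ and $\gamma=(1-\rho)/2$. For large $n$ we have $\varphi_n\le\frac14$, and (3.7) gives

$$W_{n+1}\le(1-\gamma\varphi_n)W_n-\tfrac c2\|e_n\|^2+2\varphi_n\langle f(p)-p,x_{n+1}-p\rangle+o(\varphi_n).\tag{3.8}$$

The inner product is $O(1+\sqrt{W_n})$. Hence $W_{n+1}\le(1-\gamma\varphi_n/2)W_n+O(\varphi_n)$, so $\{W_n\}$ is bounded.

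Consider a subsequence along which $\liminf(W_{n+1}-W_n)\ge0$. Along it, (3.8) gives $e_n\to0$. Thus $d_n\to0$ and $x_{n+1}-y_n\to0$. For $x\in C$,

$$\langle Mx,x-y_n\rangle\ge\langle My_n,x-y_n\rangle\ge\langle My_n-Mu_n+e_n/\lambda_n,\ x-y_n\rangle\to0.$$

By Minty's lemma, every weak cluster point of these $y_n$ solves (VIP). The definition of $x^\dagger$ now gives $\limsup\langle f(p)-p,x_{n+1}-p\rangle\le0$ along the subsequence. Lemma 2.2 yields $W_n\to0$.

The last assertion follows from (3.4) with $G_n=0$. ∎

The constants we use are

$$r=\frac\eta3,\qquad c_0=\Big(\frac r{1600}\Big)^2,\qquad c_1=\frac{1-\eta}{1+\eta},\qquad\kappa=\frac{c_0c_1}{70}.$$

They have not been optimized. Suppose that

$$\frac2{1+\eta}\le\beta<\frac{2+\kappa}{1+\eta}.\tag{3.9}$$

Then $\beta-1\ge c_1$ and $2/\beta-1\ge r$. Define $D_n=\|e_n+d_n\|^2+b_n$, which measures how far step $n$ is from a reflection. By (3.3) and the test with $\eta_n$,

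$$\|d_n\|^2-\|e_n\|^2+(\beta-1)\|e_n+d_n\|^2+2\beta b_n\le\big(\beta(1+\eta_n)-2\big)\big(\|e_n\|^2+\|d_n\|^2\big).$$

Hence, for large $n$,

$$\|d_n\|\le2\|e_n\|,\qquad\|d_n\|^2-\|e_n\|^2\le5\kappa\|e_n\|^2-c_1D_n.\tag{3.10}$$

The following lemma excludes three consecutive near-reflections. Its essential feature is that $c_0$ does not depend on $M$.

**Lemma 3.4** *Assume (C1)–(C4) and (3.9). Let $C$ be a half-space or a hyperplane, use Rule (S), and put $\omega_n=u_n-z_{n-1}$. There is $K>0$ such that, for all large $n$,*

$$c_0\|e_n\|^2\le D_n+D_{n-1}+D_{n-2}+K\big(\|\omega_n\|^2+\|\omega_{n-1}\|^2\big).\tag{3.11}$$

*Proof* Consider only indices so large that (3.10) holds and $\lambda_j\le2\lambda_{j-1}$. Let $P$ be the hyperplane that bounds $C$, or $C$ itself if $C$ is a hyperplane. Put

$$g_j=(e_j-d_j)/\beta=\lambda_jMy_j+(s_j/\beta)\nu_j,$$

so that $\|g_j\|\le3\|e_j\|$. Call $j$ *critical* if $e_j\ne0$ and $\|e_j+d_j\|\le\frac r2\|e_j\|$.

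**Step 1: a critical step uses the constraint.** We have

$$e_j-g_j=-(2/\beta-1)e_j+(e_j+d_j)/\beta.$$

So a critical $j$ satisfies $\langle e_j-g_j,e_j\rangle\le-\frac r2\|e_j\|^2$. If $\nu_j=0$, then $e_j-g_j=\lambda_j(Mu_j-My_j)$, which contradicts monotonicity. Thus $\nu_j\ne0$, $y_j\in P$, and $T_j$ has boundary $P$.

Write $\nu_j=\lambda_j\mu_jv_j$ with $\mu_j>0$ and $\|v_j\|=1$. Put $\sigma_j=s_j\mu_j/\beta$ and $w_j=\langle v_j,e_j\rangle$, so that $|w_j|=\operatorname{dist}(u_j,P)$. Then

$$\lambda_j(Mu_j-My_j)=e_j-g_j+\lambda_j(\sigma_j-\mu_j)v_j.$$

Lipschitz continuity gives $\lambda_j|\sigma_j-\mu_j|\le(\Lambda L+4)\|e_j\|$. Together with monotonicity, this yields

$$\lambda_j(\sigma_j-\mu_j)w_j\ge\tfrac r2\|e_j\|^2,\qquad|w_j|\ge\chi\|e_j\|,\qquad\chi:=\frac r{2(\Lambda L+4)}\le\frac1{24}.\tag{3.12}$$

**Step 2: the preceding step is not much shorter.** Let $j$ be critical, with $\|\omega_j\|\le\|e_j\|/20$. Monotonicity of $M$ and of the normal cone of $C$, applied at $y_j$ and $y_{j-1}$, gives

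$$\big\langle g_j-(\lambda_j/\lambda_{j-1})g_{j-1},\ \omega_j+d_{j-1}-e_j\big\rangle\ge0.$$

If $\|e_{j-1}\|\le\|e_j\|/20$, this implies

$$\|e_j\|^2\le\langle g_j,e_j\rangle\le\Big(3\cdot\frac3{20}+\frac6{20}\cdot\frac{23}{20}\Big)\|e_j\|^2<\|e_j\|^2.$$

Hence $\|e_{j-1}\|>\|e_j\|/20$.

**Step 3: two steps use the same half-space.** Take $K=1600c_0/\chi^2$ and suppose that (3.11) is false. Then $n$ is critical and

$$\|\omega_n\|,\ \|\omega_{n-1}\|\le\chi\|e_n\|/40.$$

Applying Step 2 twice shows successively that $n-1$ and $n-2$ are critical, with

$$\|e_n\|\le20\|e_{n-1}\|\le400\|e_{n-2}\|.$$

For $j=n-1,n$, it follows from (3.12) that $\|\omega_j\|\le|w_j|/2$. So $z_{j-1}$ and $u_j$ lie strictly on the same side of $P$, and $\operatorname{dist}(z_{j-1},P)\ge|w_j|/2$. Both points are therefore interior to $T_{j-1}$. In particular $b_{j-1}>0$, and so $\sigma_{j-1}=0$.

By (3.12), the numbers $h=-w_{n-1}$ and $h'=-w_{n-2}$ are now positive. The point $u_{n-1}$ is interior to both $T_{n-1}$ and $T_{n-2}$. Hence $v_{n-1}=v_{n-2}$.

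**Step 4: the contradiction.** Put $\mu=\mu_{n-1}$ and $\mu'=\mu_{n-2}$. We have shown that

$$\lambda_{n-1}\mu h\ge\tfrac r2\|e_{n-1}\|^2,\qquad\lambda_{n-2}\mu'h'\ge\tfrac r2\|e_{n-2}\|^2,$$

$$\lambda_{n-2}\mu'h\le2b_{n-2}\le2c_0\|e_n\|^2\le\frac{r^2}{3200}\|e_{n-1}\|^2.$$

These inequalities give $h\le h'/2$ and $\mu'\le\mu/2$. Consequently,

$$(\mu-\mu')(h'-h)\ge\frac{(\mu h)(\mu'h')}{4\mu'h}\ge\frac{200\|e_{n-2}\|^2}{\lambda_{n-1}}.$$

On the other hand, $Mu_j=e_j/\lambda_j-\mu_jv_j$, and

$$\|u_{n-1}-u_{n-2}\|=\|\omega_{n-1}+d_{n-2}-e_{n-2}\|\le4\|e_{n-2}\|.$$

Monotonicity at $u_{n-1}$ and $u_{n-2}$ therefore gives

$$(\mu-\mu')(h'-h)\le\Big\langle\frac{e_{n-1}}{\lambda_{n-1}}-\frac{e_{n-2}}{\lambda_{n-2}},\ u_{n-1}-u_{n-2}\Big\rangle\le\frac{88\|e_{n-2}\|^2}{\lambda_{n-1}}.$$

Since $e_{n-2}\ne0$, this is a contradiction. ∎

**Theorem 3.2** *Assume (C1)–(C4), and let $C$ be a half-space or a hyperplane of $\mathcal H$. If $0<\beta<(2+\kappa)/(1+\eta)$, then Algorithm 3.1 with Rule (S) converges in norm to $x^\dagger$.*

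*Proof* First let $\beta<2/(1+\eta)$, so that $|1-\beta|+\beta\eta<1$. By (3.3),

$$2\|d_n\|^2\le(|1-\beta|+\beta\eta_n)(\|e_n\|^2+\|d_n\|^2),$$

and the last assertion of Lemma 3.3 applies.

Now assume (3.9), and put $F_n=D_n+2K\pi_n$. Since $\|\omega_j\|^2\le2\epsilon_j^2+2\|x_j-z_{j-1}\|^2$, Lemma 3.4 gives

$$c_0\|e_n\|^2\le F_n+F_{n-1}+F_{n-2}.$$

With $G_n=\frac{c_1}7(6F_{n-1}+2F_{n-2})$, it follows that

$$G_{n+1}-\tfrac12G_n=c_1F_n-\tfrac{c_1}7(F_n+F_{n-1}+F_{n-2})\le c_1D_n+2c_1K\pi_n-10\kappa\|e_n\|^2.$$

Adding (3.4) and (3.10) gives (3.7) with $c=5\kappa$. Lemma 3.3 completes the proof. ∎

### 3.4 The whole space

**Theorem 3.3** *Assume (C1)–(C4), let $C=\mathcal H$, and use either rule.*

*(i) If $0<\beta<2-\eta$, then $x_n\to x^\dagger$ in norm. If $\beta>2-\eta$, Algorithm 3.1 fails for a linear strongly monotone operator on $\mathbb R^2$.*

*(ii) Let $\mathcal H$ be finite-dimensional and $Mx=Sx+q$, with $S$ symmetric and positive semidefinite. If $0<\beta<8$ and $\beta\eta\le2$, then $x_n\to x^\dagger$. If $\beta>\min\{8,2/\eta\}$, Algorithm 3.1 fails for a strongly convex quadratic on $\mathbb R$.*

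*Proof* **Convergence in (i).** For $\beta\le1$, the first paragraph of the preceding proof applies to either rule. Let $\beta>1$. Since $\nu_n=0$, monotonicity and (3.5) give $\langle e_n,d_n\rangle\ge-(\beta-1)\|e_n\|^2$. Hence, by (3.3),

$$(1-\beta\eta_n/2)\|d_n\|^2\le\big((\beta-1)^2+\beta\eta_n/2\big)\|e_n\|^2.$$

The inequality $(\beta-1)^2+\beta\eta<1$ is equivalent to $\beta<2-\eta$. So Lemma 3.3 applies.

**Convergence in (ii).** We may assume $\beta>1$. Define

$$p(t)=1-\beta t(1-t),\qquad D=1-\beta+\beta t,\qquad\psi(t)=tD-\tfrac\eta2(1+D^2).$$

We have $|p|<1$ on $(0,1)$ because $\beta<8$. This is the familiar stability bound of two-stage Chebyshev methods [13]. Moreover,

$$\beta\psi(t)=(1-\beta\eta/2)(D^2-1)+(\beta-1)(D-1)+\beta(1-\eta).\tag{3.13}$$

Thus $\psi\ge1-\eta$ on $[1,\infty)$. So $\tilde\psi=\psi-(1-\eta)/2$ is positive on $[t_0,\infty)$ for some $t_0\in(0,1)$.

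Let $\sigma_i$ be the positive eigenvalues of $S$, and let $\zeta_i$ be the corresponding coordinates of $u_n-x^\dagger$. The numbers $t_i=\lambda_n\sigma_i$ stay in a compact interval $I\subset(0,\infty)$. The step multiplies $\zeta_i$ by $p(t_i)$. For large $n$, the test with $\eta_n$ implies

$$\sum_it_i^2\tilde\psi(t_i)\zeta_i^2\le0.\tag{3.14}$$

Choose $A>0$ with $p^2-1<At^2\tilde\psi$ on $I\cap[1,\infty)$. For every $k\ge0$, the inequality

$$t^{-k}(p(t)^2-1)<At^2\tilde\psi(t)$$

then holds on $I\cap[t_0,\infty)$. For large $k$ it holds on all of $I$, because its left side tends uniformly to $-\infty$ on $I\cap(0,t_0]$. Fix such a $k$. By compactness, $p^2-1$ may be replaced by $p^2-\varrho^2$ for some $\varrho\in(0,1)$. Summing with weights $\zeta_i^2$, using (3.14) and cancelling $\lambda_n^{-k}$, we get

$$\sum_i\sigma_i^{-k}p(t_i)^2\zeta_i^2\le\varrho^2\sum_i\sigma_i^{-k}\zeta_i^2.$$

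The step therefore contracts the component in the range of $S$, in a norm independent of $n$. It leaves the component in $\ker S$ unchanged.

Let $a_n$ be this norm of the range component of $x_n-x^\dagger$, and let $a_n'$ be the Euclidean norm of the kernel component. Since $f(x^\dagger)-x^\dagger\perp\ker S$, there is $K>0$ such that, for large $n$,

$$a_{n+1}\le\varrho a_n+K\varphi_n(1+a_n+a_n'),\qquad a_{n+1}'\le\big(1-(1-\rho)\varphi_n\big)a_n'+K\varphi_na_n+\epsilon_n.$$

The sum $V_n=a_n'+\frac{1-\rho}{2K}a_n$ eventually satisfies $V_{n+1}\le(1-\frac{1-\rho}2\varphi_n)V_n+O(\varphi_n)$, so it is bounded. The first inequality now gives $a_n\to0$. The second gives $a_n'\to0$ by Lemma 2.2.

**Failure.** Take $\delta=1$ and $Mx=tx$ on $\mathbb C=\mathbb R^2$ or on $\mathbb R$, with $\operatorname{Re}t>0$. It suffices to find $t$ with

$$|p(t)|>1,\qquad\operatorname{Re}(\bar tD)<\tfrac\eta2(1+|D|^2).\tag{3.15}$$

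Indeed, these inequalities persist for $\lambda t$ with $\lambda\in[1,1+\varepsilon]$ when $\varepsilon$ is small. Under (3.6), both rules then keep $\lambda_n$ in this interval. For some $\Gamma>1$ independent of small $\varepsilon$,

$$\|x_{n+1}\|\ge(1-\varepsilon)\Gamma(\|x_n\|-\varepsilon)-\varepsilon(\|f(0)\|+\|x_n\|).$$

So $\|x_n\|\to\infty$ from every sufficiently large starting point.

For (i), put $t=i\tau$. Then

$$|p(t)|^2=1+\beta\tau^2\big(\beta(1+\tau^2)-2\big),\qquad\operatorname{Re}(\bar tD)=\beta\tau^2.$$

If $\beta\ge2$, any small $\tau>0$ satisfies (3.15). If $2-\eta<\beta<2$, then $\tau^2=2/\beta-1$ gives $|p|=|D|=1$ and $\beta\tau^2=2-\beta<\eta$. A slightly larger $\tau$ satisfies (3.15). In both cases, add a small positive real part to $t$.

For (ii), take $t=\frac12$ if $\beta>8$. If $\beta\eta>2$, take $t$ large and use (3.13). ∎

**Corollary 3.1** *Let $2\le\dim\mathcal H<\infty$, let $C$ be nonempty, closed and convex, and let $\eta\in(0,1)$. For Algorithm 3.1 with Rule (S), the following are equivalent.*

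1. *$C$ is the whole space, a half-space or a hyperplane.*
2. *For some $\beta>2/(1+\eta)$, the algorithm converges for every initialization whenever (C1)–(C4) hold.*
3. *Statement 2 holds with $M$ restricted to affine strongly monotone operators.*

*Proof* Since $2-\eta>2/(1+\eta)$, Theorems 3.2 and 3.3 give $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and Theorem 3.1 gives $3\Rightarrow1$. ∎

**Remark 3.2** The second type of method in [4, Algorithms 3.3 and 3.4] puts a factor $\beta'$ in the first step and uses a tolerance $\eta'$, with $1/(2-\eta')<\beta'<1/\eta'$. Multiplying its step sizes and increments by $\beta'$ turns it into Algorithm 3.1 with

$$\beta=1/\beta',\qquad\eta=\beta'\eta'.$$

The condition $\beta>2/(1+\eta)$ becomes $\beta'<1/(2-\eta')$. Since $\kappa$ is continuous in $\eta$, Corollary 3.1 also decides when the lower endpoint $1/(2-\eta')$ can be lowered. The thresholds of Theorem 3.3 become $\beta'=1/(1+\sqrt{1-\eta'})$ and $\beta'=1/8$.

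## 4 Examples

The cycles in Theorem 3.1 are saddles, so the starting points constructed there are special. This section shows that the cycle can also be attracting. We take $\delta=1$ throughout.

**Example 4.1** Let $\beta>2/(1+\eta)$. In $\mathbb R^2$ consider

$$C=\{(x,w):|x|+kw\le0\},\qquad M(x,w)=\big(Ax,\ k^2(Bw-1)\big),$$

with $A,B,k>0$. This is a strongly convex quadratic program with solution $0$. A step of size $1$ from $u=X(k,1)$ gives $y=Y(k,-1)$ and $z=X'(-k,1)$, where

$$\begin{aligned}(1+k^{-2})Y&=(1-k^{-2}-A+B)X-1,\\(1+k^{-2})X'&=\beta\big((A+B)Y+1\big)-(1-k^{-2})X.\end{aligned}$$

These formulas hold provided that $Y>0$ and both projections act along the outer normal $(1,k)$. For large $k$, the latter condition follows from $BX<1$.

Choose $A,B>0$ with $A+B<1$ and $B-A=2/\beta-1$. Then increase $B$ slightly, so that $\Delta=\beta(1-A+B)$ is slightly larger than $2$. In the limit $k\to\infty$, the affine map $X\mapsto X'$ has slope $\Delta(A+B)-1\in(-1,1)$. At its fixed point,

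$$Y=\frac{\Delta-2}{2-\Delta(A+B)}$$

is small and positive. Also $X$ is close to $\beta/2$, so $BX<1$. Furthermore $b=0$, $e/k\to(X-Y,0)$ and $d/k\to(-X-Y,0)$. By (3.3) and Remark 3.1, the test (3.2) is strict. All these properties persist for large finite $k$.

By symmetry, the points $X(\pm k,1)$ form a cycle. Near it the step is affine with rank at most one. After composition with the reflection $(x,w)\mapsto(-x,w)$, its linear part has spectral radius below $1$, so it is a contraction in a suitable norm.

The perturbation estimate in the proof of Lemma 3.2 now applies to small balls in this norm. Under (3.6), with $\varepsilon$ small, every starting point $x_0=x_1$ near the cycle gives iterates that remain near it and alternate between its two points. For either rule, neither $\{x_n\}$ nor $\{y_n\}$ converges.

**Example 4.2** The same mechanism can be checked by hand for the values $\beta=1.5$ and $\eta=0.4$ used in [4]. Let

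$$C=\{(x,w):|x|+10w\le0\},\qquad M(x,w)=(0.075x,\ 43.5w-3949).$$

From $u=(300,30)$ we obtain

$$\begin{aligned}u-Mu&=(10,-1)+267.5\,(1,10),& y&=(10,-1),\\ u-1.5My&=(-300,30)+598.875\,(1,10),& z&=(-300,30).\end{aligned}$$

The test (3.2) reads $35061\le36424.4$, so the step is accepted. It is also accepted for $\eta=0.5$. The map $X\mapsto X'$ has slope $328.5/10201<0.033$. Thus the cycle $(\pm300,30)$ is attracting, although the unique solution is $0$.

## 5 Conclusions

For monotone Lipschitz operators and the self-adaptive rule, in finite dimension at least two, the bound $2/(1+\eta)$ can be exceeded only on the whole space, half-spaces and hyperplanes. On balls and boxes of dimension at least two it cannot be exceeded even for strongly convex quadratics, although unconstrained finite-dimensional quadratics allow every ratio below $\min\{8,2/\eta\}$.

Four questions are not settled here:

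- the exact threshold on half-spaces and hyperplanes;
- whether the Armijo rule allows any enlargement on those sets;
- the threshold for quadratics on slabs;
- the behaviour at $\beta=2/(1+\eta)$ on the sets of Theorem 3.1, and at the endpoints $2-\eta$ and $8$ in Theorem 3.3.

## References

1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12, 747–756 (1976)
2. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. 148, 318–335 (2011)
3. Dong, Q.-L., Jiang, D., Gibali, A.: A modified subgradient extragradient method for solving the variational inequality problem. arXiv:1801.00561
4. Tan, B., Qin, X., Cho, S.Y.: Revisiting subgradient extragradient methods for solving variational inequalities. Numer. Algorithms 90, 1593–1615 (2022)
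5. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. 241, 46–55 (2000)
6. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. 77, 491–508 (2020)
7. Cai, G., Dong, Q.-L., Peng, Y.: Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. J. Optim. Theory Appl. 188, 447–472 (2021)
8. Pethick, T., Latafat, P., Patrinos, P., Fercoq, O., Cevher, V.: Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. ICLR (2022)
9. Soe, S., Tam, M.K., Vetrivel, V.: GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975
10. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373
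11. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. 75, 742–750 (2012)
12. Zgliczyński, P., Gidea, M.: Covering relations for multidimensional dynamical systems. J. Differential Equations 202, 32–58 (2004)
13. van der Houwen, P.J., Sommeijer, B.P.: On the internal stability of explicit, m-stage Runge–Kutta methods for large m-values. Z. Angew. Math. Mech. 60, 479–485 (1980)
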